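# STRAIGHT LINE PROGRAMS VERSUS EXPRESSION TREES: AN EXPONENTIAL GAP IN THE EXACT REPRESENTATION OF ELEMENTARY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

A straight line program (slp) can reuse an intermediate result, whereas an expression tree must compute it again. Over the four arithmetic operations, a degree count shows that this can make trees exponentially larger. The count fails when exponentials and logarithms are both available, as is common in symbolic regression. In this paper we prove that the gap persists. We give explicit slp's of length $l$, over the arithmetic operations and any one of $\exp,\sin,\cos$, such that every tree computing the same function exactly has at least $2^{l/24-1}$ leaves. The tree may use exponentials, logarithms, all algebraic functions and arbitrary complex constants. More generally, for almost all weights, a sigmoid or tanh network of width $W\ge2$ and depth $d$ has no such tree with fewer than $W^{(d-3)/5}$ leaves. We also obtain targets with slp's of length $O(\log m)$ for which, on almost every sample of $m$ points, every tree over the usual primitives with zero error has at least $m$ leaves. The results concern exact representation, not approximation.

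*Keywords*: Genetic programming; slp; formula size; elementary functions; symbolic regression.

## 1. Introduction

Genetic Programming (GP) searches a space of programs, and the data structure chosen for those programs determines which solutions are small enough to be found. The classical choice is the expression tree.[1] Linear representations are the main alternative.[2] Alonso, Montaña, Puente and Borges proposed the straight line programs of Algebraic Complexity Theory as a linear representation for symbolic regression.[3] Their argument is that an slp reuses subexpressions and is therefore more compact than a tree. Their experiments employ the arithmetic operations together with $sqrt$, $\sin$, $\cos$ and $\exp$.

For the arithmetic operations alone this argument is easy to justify. A tree with $s$ leaves computes a rational function of degree at most $s$, while $l$ squarings produce $x^{2^l}$.[4] Over $\{+,*\}$, an exponential advantage in running time has recently been proved for Cartesian GP on the Max problem.[5] With transcendental functions the degree is no longer an obstacle. The expressions

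$$\exp(2^l\log x),\qquad \cos(2^l\arccos x)$$

have bounded size, although they represent polynomials of degree $2^l$ and the second one has $2^l$ real zeros. One may thus ask whether a rich enough function set removes the advantage of slp's.

The available methods do not answer this question. Liouville's theory bounds from below the nesting depth of an elementary expression,[6] and the theorems of Ax and Risch bound the number of different exponentials and logarithms in it.[7,8] Neither quantity exceeds the length of an slp. Results on eliminating exponentials and logarithms from computations of algebraic functions concern slp's rather than trees.[9] Kalorkoti's method for rational formulas gives at most quadratic bounds.[10] We know of no earlier superpolynomial separation between slp's and trees when the trees may use both $\exp$ and $\log$.

This paper proves an exponential separation. We consider layered slp's of width $W\ge2$ and depth $d$, which include sigmoid and tanh networks. Under an explicit nondegeneracy condition, every elementary tree that computes the same function exactly contains the variable at least

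$$(\lfloor W/2\rfloor+1)^{\lceil d/3\rceil-1}$$

times. Unfolding the slp gives $W^{d-1}$ occurrences. Hence the minimum is $W^{\Theta(d)}$, and no identity among elementary functions can replace reuse.

Several ideas in the proof have precedents. The analysis of a single path of the tree follows the spirit of Ritt's work on elementary functions with elementary inverses.[11] Such a path can simulate much of a branching computation, as the register programs of Ben-Or and Cleve do.[12] Its weakness is that its steps cannot degenerate, a feature exploited by Allender and Wang for branching programs of width two.[13] Hrubeš and Wigderson used a hierarchy of subfields to bound the size of noncommutative formulas,[14] and Fefferman used complex poles to recover the layers of a tanh network.[15] The new ingredients are a valuation that limits what one path can contribute, and an operator that annihilates sums of trees with few paths.

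The rest of the text is arranged as follows. Section 2 defines elementary trees and layered slp's. Section 3 collects the facts from differential algebra that we need. Section 4 proves the lower bound, and section 5 applies it to symbolic regression. Section 6 contains conclusions and open questions.

## 2. The Data Structures *Straight Line Program* and *Elementary Tree*

An slp $\Gamma$ over a function set $F$ and a terminal set $T$ is a list of assignments $u_1,\dots,u_l$. Each one applies a function of $F$ to terminals or to earlier results. Its length is $l$, and its semantic function $\Phi_\Gamma$ is the function computed by $u_l$. Substituting for each $u_i$ its definition *unfolds* $\Gamma$ into a tree. When all arities are at most two, this tree has at most $2^l$ leaves.

### 2.1. *Elementary trees*

Let $\mathcal M$ be the field of meromorphic functions of $x$ on a disc of $\mathbb C$. We call $(\alpha,\beta)$ a *pair* if $\beta\ne0$ and $\beta'=\beta\alpha'$. We then say that $\beta$ is an *exponential* of $\alpha$ and that $\alpha$ is a *logarithm* of $\beta$.

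**Definition 2.1.** An *elementary tree* is a finite rooted tree with a value in $\mathcal M$ at each node. Every node is of one of the following kinds.

(i) A leaf, whose value is $x$ or a complex constant.

(ii) An algebraic node, with any number of children. Its value is algebraic over the field generated over $\mathbb C$ by their values.

(iii) An exponential or logarithmic node, with one child. Its value is an exponential or a logarithm of the value of that child.

A tree $\mathcal T$ *computes* the value of its root. We write $\operatorname{occ}(\mathcal T)$ for the number of its leaves with value $x$.

The disc may be arbitrarily small. Constants and unary nodes are not counted by $\operatorname{occ}$, so a lower bound for it holds however many of them are used.

**Example 2.1.** Given a tree for $v$, we obtain $\sin v$ through the nodes $iv$, $t=e^{iv}$ and $(t-t^{-1})/2i$. Likewise

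$$\arcsin v=-i\log\big(iv+\sqrt{1-v^2}\big),\qquad v^w=\exp(w\log v).$$

In each case the trees for $v$ and $w$ are used once, because an algebraic function of $v$ is a single node.

### 2.2. *Layered slp's*

**Definition 2.2.** An *activation* is a function $\sigma(a)=R(e^{\kappa a})$, where $\kappa\in\mathbb C\setminus\{0\}$ and $R\in\mathbb C(t)$ has a pole at some $\tau\in\mathbb C\setminus\{0\}$. A *layered slp* of width $W\ge2$ and depth $d\ge1$ starts from rational functions $a_{1,1},\dots,a_{1,W}\in\mathbb C(x)$ and computes

$$a_{j+1,k}=b_{j,k}+\sum_{n=1}^{W}M^{(j)}_{kn}\,\sigma(a_{j,n}),\qquad 1\le j<d,\quad 1\le k\le W, \tag{1}$$

with complex coefficients. Its output is $\sigma(a_{d,1})$. It is *nondegenerate* if

(i) $a_{1,1},\dots,a_{1,W}$ are linearly independent over $\mathbb Q$ modulo constants;

(ii) every matrix $M^{(j)}$ is invertible and has no zero entry.

The functions $1/(1+e^{-a})$, $\tanh a$ and $\tan a$ are activations. With $a_{1,k}=c_kx+c_k'$ we obtain an ordinary fully connected network. It is an slp of length $O(W^2d)$, and it is nondegenerate for almost all real weights.

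**Example 2.2.** Let $g$ be one of $\exp,\sin,\cos$. Then $\sigma(a)=1/(2+g(a))$ is an activation, and it is analytic on $\mathbb R$. Consider

$$\Gamma_d\equiv\begin{cases}p_1:=x,\qquad q_1:=x*x\\ p_{j+1}:=\sigma(p_j)+\sigma(q_j)\\ q_{j+1}:=\sigma(p_j)-\sigma(q_j)\qquad(1\le j<d)\\ \text{output } \sigma(p_d).\end{cases} \tag{2}$$

This is a nondegenerate layered slp of width 2. Over $F=\{+,-,*,/,g\}$ and $T=\{x,1,2\}$, each $\sigma$ takes three instructions, so the length is $8d-4$.

**Example 2.3.** Identities can improve on unfolding by an exponential factor. Take $\sigma=\tanh$ in (2). We have

$$\tanh(p+q)+\tanh(p-q)=\frac{2\sinh 2p}{\cosh 2p+\cosh 2q},$$

and the difference is given by the same formula with $\sinh 2q$ in the numerator. Two layers therefore need three copies of earlier results instead of four. This yields a tree with $O(3^{d/2})$ occurrences of $x$, against $2^{d-1}$ for the unfolded one.

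**Remark 2.1.** It is tempting to claim that a tree for $v+e^p$ must contain disjoint subtrees for $v$ and $e^p$. This is false, as the identity

$$v+e^p=\exp\big(p+\log(1+\exp(\log v-p))\big) \tag{3}$$

shows. The additions of $\pm p$ in (3) can be rewritten in the same way when $p$ is itself a sum of exponentials. Thus a single path can introduce exponentials of any nesting depth. The pole of $R$ is what will stop this process.

## 3. Towers of Exponentials and Logarithms

We work in an algebraic closure of $\mathcal M$, and a bar denotes algebraic closure inside it. The derivative extends uniquely, its field of constants is still $\mathbb C$, and pairs are defined as before. In a pair, $\alpha$ determines $\beta$ up to a constant factor, and $\beta$ determines $\alpha$ up to an additive constant. If $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ are pairs and $q\in\mathbb Q$, then $(\alpha_1+q\alpha_2,\beta_1\beta_2^{\,q})$ is a pair for any choice of the root.

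**Definition 3.1.** A *step* over an algebraically closed field $B$ is an extension $B\subset\overline{B(\theta)}$, where $\theta\notin B$ is an exponential or a logarithm of an element of $B$. This element and $\theta$, in the appropriate order, form the *pair of the step*. A *tower* is a field obtained from $\overline{\mathbb C(x)}$ by finitely many steps. For a tower $B$ we put

$$\Lambda(B)=\{\alpha\in B:\ \alpha\text{ has an exponential in }B\}.$$

The set $\Lambda(B)$ is a $\mathbb Q$-vector space containing $\mathbb C$. Its structure follows from the theorem of Ax.[7]

**Theorem 3.1.** *Let $(\alpha_i,\beta_i)$, $1\le i\le n$, be pairs, with $n\ge1$. If the $\alpha_i$ are linearly independent over $\mathbb Q$ modulo $\mathbb C$, then $\mathbb C(\alpha_1,\beta_1,\dots,\alpha_n,\beta_n)$ has transcendence degree at least $n+1$ over $\mathbb C$.*

The next two lemmas are standard. The first is a form of Risch's structure theorem.[8] The second is an infinitesimal form of Liouville's method of varying the constants of integration.[6]

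**Lemma 3.1.** *We have $\Lambda(\overline{\mathbb C(x)})=\mathbb C$. If $B\subset B^*$ is a step between towers, with pair $(\alpha,\beta)$, then $\Lambda(B^*)=\Lambda(B)\oplus\mathbb Q\alpha$.*

**Proof.** We have $\alpha\notin\Lambda(B)$, since otherwise both $\alpha$ and $\beta$ would lie in $B$. So every step raises the dimension of $\Lambda/\mathbb C$ by at least one. A tower with $n$ steps has transcendence degree $n+1$. By Theorem 3.1, that dimension is at most $n$. □

**Lemma 3.2.** *Let $L$ be a tower and let $\lambda:\Lambda(L)\to\mathbb Q$ be $\mathbb Q$-linear with $\lambda(\mathbb C)=0$. There is a derivation $\partial_\lambda$ of $L$, zero on $\overline{\mathbb C(x)}$, such that*

$$\partial_\lambda\beta/\beta-\partial_\lambda\alpha=\lambda(\alpha) \tag{4}$$

*for every pair in $L$. These derivations commute with one another. If $B\subseteq L$ is a tower and $\lambda$ vanishes on $\Lambda(B)$, then $\partial_\lambda$ vanishes on $B$.*

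**Proof.** Define $\partial_\lambda$ along the steps of $L$. At each step $\theta$ is transcendental, so $\partial_\lambda\theta$ can be chosen to satisfy (4) for the pair of the step. The extension to the algebraic closure is unique. The left side of (4) is a $\mathbb Q$-linear function of $\alpha$. By Lemma 3.1, (4) therefore holds for all pairs.

A derivation that is zero on $\overline{\mathbb C(x)}$ and satisfies $\partial\beta/\beta=\partial\alpha$ for all pairs in a tower vanishes on that tower, by induction on the steps. This proves the last assertion. It also applies to $[\partial_\lambda,\partial_\mu]$ on $L$, because

$$\frac{[\partial_\lambda,\partial_\mu]\beta}{\beta}=\partial_\lambda\frac{\partial_\mu\beta}{\beta}-\partial_\mu\frac{\partial_\lambda\beta}{\beta}=[\partial_\lambda,\partial_\mu]\alpha .$$

□

We shall also use three elementary facts about valuations.[16] A valuation extends to the algebraic closure of its field. A trivial valuation has only trivial algebraic extensions. Finally, if $\theta$ is transcendental over a valued field $(K,\nu)$, the *Gauss extension* $\nu(\sum c_i\theta^i)=\min_i\nu(c_i)$ is a valuation of $K(\theta)$, for which the residue of $\theta$ is transcendental over the residue field of $K$.

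## 4. Size of the Trees Equivalent to a Layered slp

**Theorem 4.1. (Main Theorem)** *Let $\Gamma$ be a nondegenerate layered slp of width $W\ge2$ and depth $d$. Let $\mathcal T$ be an elementary tree that computes $\Phi_\Gamma$ on a disc where the functions $a_{j,k}$ are holomorphic. Then*

$$\operatorname{occ}(\mathcal T)\ \ge\ N(W,d):=(\lfloor W/2\rfloor+1)^{\lceil d/3\rceil-1}. \tag{5}$$

The plan is to place the values of all small subtrees in one field, over which the upper layers of $\Gamma$ are algebraically independent. We then show that multiplying the size threshold by $\lfloor W/2\rfloor+1$ gives up only three layers.

After multiplying the $a_{j,k}$ and the coefficients in (1) by $\kappa$, we may assume $\kappa=1$. Put $t_{j,k}=e^{a_{j,k}}$. Fix a tower $L$ that contains all the $t_{j,k}$ and the values of all nodes of $\mathcal T$. Since $M^{(j)}$ is invertible, for every nonzero $q\in\mathbb Q^W$ we have

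$$\sum_k q_ka_{j+1,k}=c_0+\sum_{k}c_kR(t_{j,k}),\qquad c_k\in\mathbb C,\quad (c_1,\dots,c_W)\ne0. \tag{6}$$

**Definition 4.1.** A tower $E\subseteq L$ *stops before layer $j$* if it contains the $t_{i,k}$ with $i<j$, and the $t_{i,k}$ with $j\le i\le d$ are algebraically independent over $E$.

**Lemma 4.1.** *The field $\overline{\mathbb C(x)}$ stops before layer 1.*

**Proof.** Adjoin the $t_{i,k}$ one at a time, layer by layer. Suppose that one of them already lies in the tower built so far, and let the first such element belong to layer $i$. By Lemma 3.1, a nontrivial rational combination of the $a_{i,k}$ equals a constant plus a rational combination of the $a_{n,k}$ with $n<i$.

For $i=1$ this contradicts nondegeneracy. For $i>1$, the first combination depends on some $t_{i-1,k}$, by (6), and the second does not. This contradicts the independence of the elements already adjoined. □

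In the next three lemmas, $E$ is a tower that stops before layer $j$, and $j+3\le d$.

### 4.1. *A valuation at the poles*

We first enlarge $E$ to a field that absorbs the effect of identities such as (3), but contains no exponential of layer $j+1$.

**Lemma 4.2.** *There is a tower $K$ with $E(t_{j,1},\dots,t_{j,W})\subseteq K\subseteq L$, and a valuation $\nu$ of $K$ that is trivial on $E$, with the following properties.*

*(i) Every pair $(\alpha,\beta)$ in $K$ satisfies $\nu(\alpha)\ge0$ and $\nu(\beta)=0$.*

*(ii) Let $(\alpha,\beta)$ be a pair in $L$. If $\alpha\in K$ and $\nu(\alpha)\ge0$, or if $\beta\in K$ and $\nu(\beta)=0$, then both members lie in $K$.*

*(iii) The elements $a_{j+1,1},\dots,a_{j+1,W}$ of $K$ are linearly independent over $\mathbb Q$ modulo $\Lambda(K)$.*

**Proof.** On $E(t_{j,1},\dots,t_{j,W})$, let $\nu$ be the weighted order of vanishing at $(\tau,\dots,\tau)$, where $t_{j,k}-\tau$ has weight $k$. Extend it to the algebraic closure, which is a tower because $a_{j,k}\in E$. Since $\tau\neq0$, we have $\nu(t_{j,k})=0$. The conditions in (i) are preserved by rational combinations of pairs. By Lemma 3.1, they hold for all pairs of this tower.

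As long as some pair violates (ii), adjoin its missing member. Take the Gauss extension of $\nu$ and extend it to the algebraic closure. The pair of this step satisfies (i), so by Lemma 3.1 all pairs of the new tower do. The process ends because $L$ has finite transcendence degree. This gives (i) and (ii).

Let $e\ge1$ be the order of the pole of $R$ at $\tau$. The numbers $\nu(R(t_{j,k}))=-ek$ are negative and distinct. Hence every element (6) has negative valuation, and by (i) it is not in $\Lambda(K)$. □

For a tower $B$ with $K\subseteq B\subseteq L$, define

$$\delta(B)=\dim_{\mathbb Q}\big((\Lambda(B)\cap K)/\Lambda(K)\big). \tag{7}$$

Then $\delta(K)=0$. By (iii), a tower that contains all the $t_{j+1,k}$ has $\delta(B)\ge W$.

### 4.2. *The contribution of one path*

A *chain* is a sequence $v_0,\dots,v_n$ in $L$ in which each $v_{i+1}$ is algebraic over $E(v_i)$, or is an exponential or a logarithm of $v_i$. The following lemma is the core of the proof. Its bound does not depend on the length of the chain.

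**Lemma 4.3.** *Let $B$ be a tower with $K\subseteq B\subseteq L$, and let $v_0,\dots,v_n$ be a chain with $v_0\in B$. There is a tower $B^*$ with $B\subseteq B^*\subseteq L$, such that $v_n\in B^*$ and $\delta(B^*)\le\delta(B)+1$.*

**Proof.** If $v_n\in B$, take $B^*=B$. Otherwise discard an initial part of the chain, so that $v_0$ is its only term in $B$.

For each $\theta\in L\setminus K$, fix a valuation $\nu_\theta$ of $\overline{K(\theta)}$ that extends the Gauss extension of $\nu$. Call $w\in\overline{K(\theta)}$ *$\theta$-generic* if $\nu_\theta(w)=0$ and the residue of $w$ is transcendental over the residue field of $K$. Such an element is not in $K$, and $\theta$ itself is $\theta$-generic. If $w$ is $\theta$-generic, then so are

(G1) $qw+\rho$, for $q\in\mathbb Q\setminus\{0\}$ and $\rho\in K$ with $\nu(\rho)\ge0$;

(G2) $\rho w^q$, for $q\in\mathbb Q\setminus\{0\}$ and $\rho\in K$ with $\nu(\rho)=0$;

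(G3) all elements of $\overline{E(w)}\setminus E$.

The first two follow by taking residues. For the third, $\nu_\theta$ is trivial on $E(w)$, hence on $\overline{E(w)}$, so the residue map embeds the latter field over $E$. If $y\in\overline{E(w)}\setminus E$, then $w$ is algebraic over $E(y)$. The same is then true of their residues, and so $y$ is $\theta$-generic.

A *stack* for an element $v$ is a sequence

$$w_0,\ \theta_1,\ w_1,\ \dots,\ \theta_h,\ w_h=v\qquad(h\ge1)$$

in $L$ with the following properties: $w_0\in B$; the $\theta_i$ are algebraically independent over $B$; each $\theta_i$ is an exponential or a logarithm of $w_{i-1}$; and $w_i$ is $\theta_i$-generic for $i\ge1$.

Given a stack, put $B_i=\overline{B(\theta_1,\dots,\theta_i)}$, and let $(\alpha_i,\beta_i)$ be the pair of the step $B_{i-1}\subset B_i$. Since $\theta_i$ is transcendental over $B_{i-1}$, we have

$$\overline{K(\theta_i)}\cap B_{i-1}=K. \tag{8}$$

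In particular $w_i\notin B_{i-1}$.

**Claim A.** *Let $1\le i\le h$ and $q\in\mathbb Q$.*

*(a) If $w_i-q\alpha_i\in B_{i-1}$, then $q\ne0$, and every exponential of $w_i$ in $L$ equals $\rho\,w_{i-1}^{\,q}$ for some $\rho\in K$ with $\nu(\rho)=0$.*

*(b) If $w_i\beta_i^{-q}\in B_{i-1}$, then $q\neq0$, and every logarithm of $w_i$ in $L$ equals $q\,w_{i-1}+\rho$ for some $\rho\in K$ with $\nu(\rho)\ge0$.*

In case (a), the fact that $w_i\notin B_{i-1}$ forces $q\neq0$ and $(\alpha_i,\beta_i)=(\theta_i,w_{i-1})$. By (8), the element $c=w_i-q\theta_i$ lies in $K$. Moreover $\nu(c)\ge0$, since $w_i$ and $\theta_i$ are $\theta_i$-generic. If $y\in L$ is an exponential of $w_i$, then $(c,\,y\,w_{i-1}^{-q})$ is a pair in $L$. Parts (ii) and (i) of Lemma 4.2 give the assertion.

In case (b), we get in the same way $q\ne0$ and $(\alpha_i,\beta_i)=(w_{i-1},\theta_i)$. The element $c=w_i\theta_i^{-q}$ lies in $K$, and $\nu(c)=0$. If $y\in L$ is a logarithm of $w_i$, we apply Lemma 4.2 to the pair $(y-qw_{i-1},\,c)$. This proves Claim A.

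**Claim B.** *Each of $v_1,\dots,v_n$ has a stack.*

Since $v_1\notin B$, it is an exponential or a logarithm of $v_0$, and $v_0,v_1,v_1$ is a stack. Suppose that a term $w_h$ of the chain has a stack, and let $y$ be the next term. Recall that $y\notin B$. There are four cases.

- If $y$ is algebraic over $E(w_h)$, replace $w_h$ by $y$. The result is a stack by (G3).
- If $y$ is an exponential or a logarithm of $w_h$ and $y\notin B_h$, append $\theta_{h+1}=w_{h+1}=y$.
- If $y\in B_h$ is an exponential of $w_h$, then $w_h\in\Lambda(B_h)=\Lambda(B_{h-1})\oplus\mathbb Q\alpha_h$. Claim A(a) gives $y=\rho w_{h-1}^{\,q}$. We have $h\ge2$ because $y\notin B$. Delete $\theta_h,w_h$ and replace $w_{h-1}$ by $y$. The result is a stack by (G2).
- If $y\in B_h$ is a logarithm of $w_h$, then $y-q\alpha_h\in\Lambda(B_{h-1})$ for some rational $q$. Hence $w_h\beta_h^{-q}\in B_{h-1}$, and Claim A(b) gives $y=qw_{h-1}+\rho$. We shorten the stack as in the previous case, now using (G1).

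This proves Claim B.

Take a stack for $v_n$ and let $B^*=B_h$. We show that

$$\Lambda(B_i)\cap K\subseteq\Lambda(B_{i-1})\qquad\text{for }2\le i\le h. \tag{9}$$

If this fails for some $i$, Lemma 3.1 gives

$$\alpha_i\in K+\Lambda(B_{i-1})\subseteq\mathbb Q\alpha_{i-1}+B_{i-2}.$$

In particular $\alpha_i\in B_{i-1}$. So $\alpha_i=w_{i-1}$, and $\theta_i$ is an exponential of $w_{i-1}$. Claim A(a), applied at index $i-1$, yields $\theta_i=\rho w_{i-2}^{\,q}\in B_{i-2}$. This is impossible, and (9) is proved.

It follows that $\Lambda(B^*)\cap K\subseteq\Lambda(B)\oplus\mathbb Q\alpha_1$. Therefore $\delta(B^*)\le\delta(B)+1$. □

### 4.3. *Advancing three layers*

Put $r=\lfloor W/2\rfloor$. By a subtree of $\mathcal T$ we mean a node together with all its descendants.

**Lemma 4.4.** *Let $s\ge1$, and suppose that $E$ contains the value of every subtree $\mathcal S$ with $\operatorname{occ}(\mathcal S)<s$. Then there is a tower $E^*$ that stops before layer $j+3$ and contains the value of every subtree with $\operatorname{occ}(\mathcal S)<(r+1)s$.*

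**Proof.** Call a subtree *small* if $\operatorname{occ}(\mathcal S)<(r+1)s$.

**Claim C.** *For the value $v$ of a small subtree there is a map $\lambda$, as in Lemma 3.2, such that $\partial_\lambda$ vanishes on $K$ and at $v$, and $\lambda(a_{j+1,k})\ne0$ for some $k$.*

It is enough to find a tower $B$ with $K\subseteq B\subseteq L$, $v\in B$ and $\delta(B)<W$. Indeed, some $a_{j+1,k}$ then lies in $\Lambda(L)\setminus\Lambda(B)$. We choose $\lambda$ to be zero on $\Lambda(B)$ and nonzero at that element.

Call a node *heavy* if there are at least $s$ leaves $x$ in its subtree. If the root of the small subtree is not heavy, then $v\in E$ and we take $B=K$. Otherwise its heavy nodes form a rooted tree. The lowest heavy nodes have disjoint subtrees, so there are at most $r$ of them. Hence at most $r-1$ heavy nodes have two or more heavy children. Deleting the edges below these branching nodes cuts the heavy tree into at most $2r-1$ paths.

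The values along each path, read upwards, form a chain, because children that are not heavy have their values in $E$. A lowest heavy node is a leaf $x$ or an algebraic node without heavy children, so its value is in $E$. A branching node is algebraic, so its value lies in any tower that contains $E$ and the values of its heavy children.

We may therefore start from $K$ and apply Lemma 4.3 to each path in turn, from the bottom up. We obtain a tower $B$ containing $v$, with $\delta(B)\le2r-1<W$. This proves Claim C.

Let us see how such a derivation acts on the layers. By (4),

$$\partial_\lambda t_{i,k}=\eta_{i,k}\,t_{i,k},\qquad \eta_{i,k}=\partial_\lambda a_{i,k}+\lambda(a_{i,k}).$$

Since $\partial_\lambda$ vanishes on $K$, all the $\eta_{j,k}$ are zero, and the $\eta_{j+1,k}$ are rational numbers that are not all zero. From (1),

$$\eta_{i+1,k}=\lambda(a_{i+1,k})+\sum_n M^{(i)}_{kn}\,\eta_{i,n}\,t_{i,n}R'(t_{i,n}). \tag{10}$$

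By induction, $\eta_{i,k}$ is a rational function over $E$ of the independent variables of layers $j,\dots,i-1$. If $\eta_{i,n}\ne0$, then (10) has a pole at $t_{i,n}=\tau$ for every $k$, because $M^{(i)}$ has no zero entry. Consequently

$$\eta_{i,k}\neq0\qquad\text{for all }k\text{ and all }i\ge j+2. \tag{11}$$

Now build $E^*$ from $E$. Adjoin first the values of all small subtrees, from the leaves up, and then the $t_{i,k}$ of layers $j$, $j+1$ and $j+2$. Take the algebraic closure each time. The result is a tower. By Lemma 3.1, $\Lambda(E^*)$ is spanned by $\Lambda(E)$, by the $a_{i,k}$ of these three layers, and by some values of small subtrees.

Suppose that $E^*$ does not stop before layer $j+3$. Adjoin the remaining $t_{i,k}$ in order, as in Lemma 4.1. The first dependence occurs in a layer $i\ge j+3$. It gives a relation

$$\Theta:=\sum_kq_ka_{i,k}+\sum_{j\le n<i}\sum_kq_{n,k}a_{n,k}+\alpha\ =\ \sum_{p=1}^{P}q'_p\,v_p. \tag{12}$$

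Here all coefficients are rational, $(q_1,\dots,q_W)\neq0$, $\alpha\in E$, and the $v_p$ are values of small subtrees.

For each $v_p$ take a derivation $\partial_p$ from Claim C. These derivations commute, so their product annihilates every term on the right of (12). Thus

$$\partial_1\cdots\partial_P\,\Theta=0. \tag{13}$$

On the other hand, $\Theta$ is a rational function over $E$ of the independent variables of layers $j,\dots,i-1$. Only its first sum involves layer $i-1$. By (6), it has a pole at $t=\tau$ for some variable $t=t_{i-1,k}$.

Let $H$ be the field generated over $E$ by the other variables of layers $j,\dots,i-1$. Each $\partial_p$ maps $H$ into $H$. It also satisfies $\partial_pt=\eta t$ with $\eta\in H$, and $\eta\neq0$ by (11), since $i-1\ge j+2$. If an element of $H(t)$ has leading term $c(t-\tau)^{-n}$ with $n\ge1$, its image under $\partial_p$ has leading term

$$-n\,c\,\eta\,\tau\,(t-\tau)^{-n-1}.$$

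So each $\partial_p$ raises the order of the pole by one, and $\partial_1\cdots\partial_P\Theta\ne0$. This includes the case $P=0$. It contradicts (13). □

**Proof. (of Main Theorem 4.1)** Subtrees without a leaf $x$ have constant values. Start from $\overline{\mathbb C(x)}$, with $j=1$ and $s=1$, as Lemma 4.1 allows. Apply Lemma 4.4 exactly $n=\lceil d/3\rceil-1$ times, which is possible because $3n+1\le d$. We obtain a tower that stops before layer $3n+1$ and contains the values of all subtrees with fewer than $(r+1)^n$ leaves $x$.

The element $t_{d,1}$ is transcendental over this tower, so $\Phi_\Gamma=R(t_{d,1})$ is not in it. Hence $\operatorname{occ}(\mathcal T)\ge(r+1)^n$. □

**Corollary 4.1.** *For a nondegenerate layered slp of width $W\ge2$ and depth $d$, the least value of $\operatorname{occ}(\mathcal T)$ over the elementary trees of Theorem 4.1 lies between $W^{(d-3)/5}$ and $W^{d-1}$.*

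**Proof.** The lower bound is trivial for $d<3$. For $d\ge3$ it follows from (5), since $\lfloor W/2\rfloor+1\ge W^{3/5}$ for all $W\ge2$. For the upper bound, unfold (1), using one algebraic node over a single leaf for each $a_{1,k}$. □

## 5. Consequences for Symbolic Regression Problems

GP works with real functions, which are often protected or defined by cases. It also sees the target $f$ only through a sample $z=(x_i,f(x_i))_{1\le i\le m}$ and the empirical error

$$\varepsilon_z(\mathcal T)=\frac1m\sum_{i=1}^m(\mathcal T(x_i)-f(x_i))^2.$$

We now adapt the lower bound to this setting.

**Definition 5.1.** A real analytic function $g$ is *read-once* if, whenever its arguments are computed by elementary trees, the result is locally computed by an elementary tree that uses each of them at most once and has no other leaf $x$. A real function is *admissible* if its domain is a countable union of pieces, on each of which it agrees with a read-once function defined on an open set containing the piece.

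By Example 2.1, the following functions are admissible: $+,-,*$, protected division $//$, roots, powers, $\exp$, $\log$, the trigonometric and hyperbolic functions and their inverses, absolute value, $sign$, $\min$, $\max$ and integer part. Protecting them by absolute values or by constant default values preserves admissibility.

**Theorem 5.1.** *Let $f$ be the output of a nondegenerate layered slp of width $W\ge2$ and depth $d$, such that $f$ and all the $a_{j,k}$ are real analytic on an open interval $I$. Consider trees over a countable set $F$ of admissible functions, with leaves $x$ and arbitrary real constants.*

*(i) A tree that agrees with $f$ at uncountably many points of $I$ has at least $N(W,d)$ leaves $x$.*

*(ii) For almost every $(x_1,\dots,x_m)\in I^m$, every tree with $\varepsilon_z(\mathcal T)=0$ has at least $N(W,d)$ leaves $x$ or at least $m$ constant leaves.*

**Proof.** Fix a tree shape with fewer than $N(W,d)$ leaves $x$, and let $c\in\mathbb R^p$ be its vector of constants. Choose a piece at every internal node and use there the corresponding read-once function. This defines a *branch* $g(c,x)$, analytic on an open subset of $\mathbb R^{p+1}$. There are countably many branches, and wherever the tree is defined its value is that of one of them.

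For fixed $c$, a branch is locally computed by an elementary tree with fewer than $N(W,d)$ leaves $x$. By Theorem 4.1, $g(c,\cdot)-f$ does not vanish identically near any point of $I$. Its zeros are thus isolated and of finite order. This proves (i).

For (ii) we use a dimension count of the kind employed by Sontag for parameter identification.[17] Suppose that $p<m$ and that the error is zero. For each $i$ there is a branch $g_i$ with $g_i(c,x_i)=f(x_i)$. Since this zero has finite order, some derivative $h_i=\partial_x^{\,n_i}(g_i-f)$ satisfies

$$h_i(c,x_i)=0,\qquad \partial_xh_i(c,x_i)\ne0. \tag{14}$$

Fix the shape, the branches and the $n_i$. By the implicit function theorem, conditions (14) define a submanifold of dimension $p$ in the space of all $(c,x_1,\dots,x_m)$. Its projection to $\mathbb R^m$ has measure zero. There are only countably many such choices. □

**Corollary 5.1.** *Let $F$ be a countable set of admissible functions that contains $+,-,*,//$ and at least one of $\exp,\sin,\cos$.*

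*(i) For every $l=8d-4$ with $d\ge1$, there is an slp of length $l$ over $F$ and $\{x,1,2\}$ such that every tree over $F$ with real constants that computes the same function on an open interval has at least $2^{l/24-1}$ leaves.*

*(ii) For every $m\ge1$, there is a target computed by such an slp of length $24\lceil\log_2m\rceil+4$ for which, on almost every sample of $m$ points, every tree over $F$ with zero empirical error has at least $m$ leaves.*

**Proof.** Apply Theorem 5.1 to the slp $\Gamma_d$ of Example 2.2. For (i), $N(2,d)\ge2^{d/3-1}\ge2^{l/24-1}$. For (ii), take $d=3\lceil\log_2m\rceil+1$, so that $N(2,d)\ge m$. □

**Remark 5.1.** Part (i) is optimal up to the constant in the exponent when arities are bounded, because of unfolding. Part (ii) is optimal up to a factor of two, since Horner's form of the interpolating polynomial has $2m-1$ leaves. On these samples, no exact tree is substantially smaller than the list of data.

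**Remark 5.2.** Theorem 5.1(i) also gives the bound $N(W,d)$ for sigmoid or tanh networks with several inputs. Suppose that the weight vectors of the first layer are linearly independent over $\mathbb Q$, that the matrices satisfy Definition 2.2(ii), and that a tree agrees with the network on an open set. Restrict both to a line through this set whose direction avoids the countably many hyperplanes that would violate Definition 2.2(i). Each variable leaf becomes an affine function of one parameter, with a single occurrence of it.

## 6. Conclusions and Future Research

We have proved that straight line programs can be exponentially more compact than expression trees, even when the trees may use all algebraic functions, exponentials, logarithms and arbitrary constants. For nondegenerate layered slp's, including almost all sigmoid and tanh networks, the smallest exact closed form has $W^{\Theta(d)}$ occurrences of the variable. This confirms the compactness argument of Alonso, Montaña, Puente and Borges for the transcendental function sets of their experiments, and for every countable admissible enlargement of them.

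The results have two limits. First, they concern representation. A tree-based GP system must build an exponentially large individual to recover these targets exactly, but we do not claim that an slp-based system finds them quickly. Second, they concern zero error. This restriction cannot be removed for all admissible function sets, since a formula of fixed size in $\sin$ and $\arcsin$ approximates every continuous function on a compact interval arbitrarily well.[18] Whether an approximate lower bound holds for real trees without periodic functions remains open.

Other questions arise from the proof. Identity (3) shows why our method needs a pole, and we do not know whether networks with activation $\exp$ or $\sin$ also require exponential elementary trees. Nor do we know whether the hard slp can be chosen over $\{+,-,*\}$ alone. Finally, it would be interesting to determine the exact growth rate in Corollary 4.1 for generic weights. Example 2.3 shows that for special weights it can be smaller than that of the unfolded tree.
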